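# False Discoveries Caused by Correct Subcomposition Constraints in High-Dimensional Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sparse regression on compositional covariates is usually fitted by a Lasso with one zero-sum constraint per subcomposition, and recent transfer learning procedures apply this estimator to pooled studies. We ask what the constraints do to variable selection when they are true. For independent Gaussian log-abundances and sources identical to the target, we find the asymptotic number of false discoveries. It is governed by the imbalance between positive and negative effects within each subcomposition. With $s=p^{o(1)}$ strong effects among $p$ covariates, the worst-case pooled sample size for selection is $2s^2\log p$ for a single composition. It is $(2/27)s^3\log p$ once a second subcomposition or non-compositional covariates are present. Both constants are sharp: below the threshold, every tuning rule that finds the signal has false discovery proportion tending to one. No symmetric convex penalty avoids the quadratic barrier. By contrast, $2s\log p$ observations suffice if the constraints are imposed only after selection.

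*Key words and phrases:* Compositional data, Constrained Lasso, False discovery proportion, Subcomposition, Transfer learning.

## 1. Introduction

Microbiome studies record relative abundances, so regression on them is commonly based on the log-contrast model of Aitchison and Bacon-Shone (1984), whose coefficients sum to zero. Lin et al. (2014) combined this constraint with the Lasso, and Shi et al. (2016) imposed one constraint per taxonomic group. Hu et al. (2026) added non-compositional covariates and auxiliary studies. Their Oracle Trans-sub-Coda-Lasso pools the studies and then corrects the fit on the target. Their theory concerns estimation error and source detection. In their Table 1, however, between 35% and 62% of the variables selected by this estimator are false.

Existing theory gives only sufficient conditions for correct selection. Lin et al. (2014) proved sign consistency under an irrepresentable condition, and Tan et al. (2024) extended this to measurement error. Recent work on subcompositions establishes non-asymptotic guarantees for robust losses (Hua et al., 2026). We know of no lower bound for selection under these constraints, and no formula for the number of false discoveries.

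In this paper, we ask whether a correct constraint can itself produce false discoveries, and how much source data is needed to remove them. The mechanism is a conservation law. Put $L=\log(p/s)$. To keep out noise, the Lasso must shrink each selected coefficient by at least about $\sqrt{2L}$ standard errors. If positive effects outnumber negative ones in a group, this creates a deficit that the constraint does not permit. Null taxa enter to fill it, and each supplies only about $1/\sqrt{2L}$ standard errors. One uncompensated true effect therefore costs about $2L$ false discoveries.

Several results for the ordinary Lasso are related. Wainwright (2009) established the threshold $2s\log p$ for exact recovery, and Chaabouni and Gamarnik (2026) extended it to data of mixed quality. Wainwright's sufficient condition deteriorates as the margin in the irrepresentable condition vanishes, but his necessary condition stays of order $s\log p$. Margins of order $1/s$ occur in equicorrelated designs (Zhao and Yu, 2006; Slawski and Hein, 2013). This is the closest precursor of our examples, since log-ratios to a common reference are equicorrelated. Su et al. (2017) showed that shrinkage acts as extra noise and causes false discoveries under linear sparsity. Bellec (2018) proved prediction lower bounds for convex penalties with data-driven tuning. The effect studied here differs in that it occurs under sublinear sparsity and disappears when the constraint is dropped.

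We make three contributions. First, we derive the asymptotic number of false discoveries of the pooled estimator and show that the correction step removes none of them. Second, we prove bounds that hold simultaneously over all tuning parameters and all symmetric convex penalties, which yield the sharp quadratic and cubic thresholds. Third, we show that the cubic order is necessary for exact recovery under any well-conditioned Gaussian covariate shift.

Section 2 describes the model and estimators. Section 3 states the results, Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Supplementary Materials.

We write $a_+=\max(a,0)$, and $a\ll b$ for $a/b\to0$. For a matrix $A$, $A_j$ is its $j$th column and $\|A\|_2$ is its operator norm. The standard normal tail function is $\bar\Phi$. Limits are taken as $p\to\infty$, and "with high probability" means with probability tending to one. The letters $c,C$ denote positive constants, and $\epsilon\in(0,1)$ is fixed.

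## 2. Methodology

### 2.1 Model

Partition the $p$ covariates into subcompositions $\mathcal G_1,\dots,\mathcal G_G$ of sizes $p_1,\dots,p_G$ and a possibly empty set $\mathcal G_0$ of non-compositional covariates. Let $P$ be the orthogonal projector onto
$$\mathcal V=\Big\{w\in\mathbb R^p:\sum_{j\in\mathcal G_g}w_j=0,\ g=1,\dots,G\Big\}.$$
Stack the $n_0$ target observations and the $n_{\mathcal A}$ informative source observations, and put $N=n_0+n_{\mathcal A}$. Let $U\in\mathbb R^{N\times p}$ contain the latent log-abundances and the non-compositional covariates. The observed grouped centered log-ratio (clr) design is $Z=UP$. When the sources share the target coefficient $\beta\in\mathcal V$,
$$y=Z\beta+\varepsilon=U\beta+\varepsilon.\tag{2.1}$$

Let $S=\operatorname{supp}(\beta)$, $s=|S|$ and $\beta_{\min}=\min_{j\in S}|\beta_j|$. For an estimate with support $\hat S$, the number of false discoveries, the false discovery proportion and the true positive rate are
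$$\mathrm{FD}=|\hat S\setminus S|,\qquad \mathrm{FDP}=\mathrm{FD}/\max(|\hat S|,1),\qquad \mathrm{TPR}=|\hat S\cap S|/s.$$

### 2.2 Estimators

The Oracle Trans-sub-Coda-Lasso is $\hat\beta=\hat w_\lambda+\hat\delta$, where
$$\hat w_\lambda=\arg\min_{w\in\mathcal V}\Big\{\frac1{2N}\|y-Zw\|_2^2+\lambda\|w\|_1\Big\},\tag{2.2}$$
$$\hat\delta=\arg\min_{\delta\in\mathcal V}\Big\{\frac1{2n_0}\|y^{(0)}-Z^{(0)}(\hat w_\lambda+\delta)\|_2^2+\lambda_\delta\|\delta\|_1\Big\},$$
and $(Z^{(0)},y^{(0)})$ are the target data.

We also consider (2.2) with $\lambda\|w\|_1$ replaced by a *symmetric convex penalty*. This means a proper convex function on $\mathcal V$ that is invariant under permutations within each subcomposition and under sign changes of non-compositional coordinates. Examples are the elastic net, SLOPE and the Lasso with group-specific weights.

For comparison, we use the clr-lasso (see Susin et al., 2020) followed by a constrained refit.

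**Algorithm 1: Select-then-constrain**

- **step 1.** Compute $\tilde w_\lambda$ by minimizing the objective in (2.2) over all of $\mathbb R^p$.
- **step 2.** Output the least squares fit over $\{w\in\mathcal V:\operatorname{supp}(w)\subseteq\operatorname{supp}(\tilde w_\lambda)\}$.

### 2.3 Sign imbalance

Let $s_g^+$ and $s_g^-$ count the positive and negative entries of $\beta$ in $\mathcal G_g$, and put $s_g=s_g^++s_g^-$. Set $m_g=(s_g^+-s_g^-)/s_g$ if $g\ge1$ and $s_g>0$, and $m_g=0$ otherwise. Define
$$\gamma_g=1-|m_g|,\qquad\gamma=\min_g\gamma_g.$$
Thus $\gamma_g=1$ in a balanced group, and $\gamma_g=2/s_g$ when one taxon is contrasted with all the other active taxa of its group.

Let $u=u(\beta)\in\mathcal V$ have entries $\operatorname{sgn}(\beta_j)-m_g$ on $S\cap\mathcal G_g$ and zero off $S$. Put
$$B=B(\beta)=\|u\|_2^2=s_0+\sum_{g\ge1:\,s_g>0}\frac{4s_g^+s_g^-}{s_g},\qquad T_\lambda=\Big(\frac N{B+\sigma^2/\lambda^2}\Big)^{1/2},$$
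where $\sigma^2$ is the noise variance. Note that $\gamma s\le B\le s$. The vector $\lambda u$ is the population shrinkage, and $T_\lambda$ is the penalty in units of the effective standard error.

## 3. Theoretical results

**Assumption 1 (Ideal sources).** Model (2.1) holds with $\varepsilon\sim\mathcal N(0,\sigma^2I_N)$ independent of $U$, and $\sigma>0$.

**Assumption 2 (Independent log-basis).** The entries of $U$ are independent standard normal.

**Assumption 3 (Large groups).** $G\ge1$ is fixed, $p_g\ge c_0p$ for $g\ge1$ and some constant $c_0>0$, $s\to\infty$ and $s/p\to0$.

Assumptions 1 and 2 exclude model shift, covariate shift and correlation between log-abundances, so none of these can explain the failures below. Theorem 4 relaxes Assumption 2. Assumption 3 describes a division into a few large taxonomic groups. The quantities $\sigma$, $\beta$ and $\lambda$ may vary with $p$.

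**Theorem 1. (Number of false discoveries).** *Suppose Assumptions 1–3 hold and $N\gg sL^3$. Let $\lambda$ be nonrandom, with $4\lambda\le\beta_{\min}$ and $T_\lambda\ge(1+\epsilon)\sqrt{2L}$. Then $\mathrm{TPR}(\hat w_\lambda)\to1$ in probability, and*
$$\mathrm{FD}(\hat w_\lambda)=2L\sum_{g=1}^Gs_g\Big(1-\frac{\gamma_gT_\lambda}{\sqrt{2L}}\Big)_++o_P(sL).\tag{3.1}$$

Balanced groups contribute nothing to the leading term. An unbalanced group contributes up to $2L$ false discoveries per true one, and its contribution decreases only linearly in $T_\lambda$. Since $T_\lambda<\sqrt{N/B}$ for every $\lambda$, raising the penalty need not remove it.

The next theorem covers all tuning parameters and penalties at once, with no condition on signal strength. Let $\hat s_g^+$ be the number of selected $j\in\mathcal G_g$ with $\beta_j>0$.

**Theorem 2. (Limits of tuning and of convex penalties).** *Suppose Assumptions 1–3 hold. Let $M$ be an integer with $s<M\ll sL$ and $M^3L\ll s^2N$. The following bounds hold for all $g\ge1$, with remainders that do not depend on the penalty.*

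*(a) For every symmetric convex penalty, every minimizer with $\mathrm{FD}\le M$ satisfies*
$$\hat s_g^+\le\Big(\frac{Ns_g^-}{2L}\Big)^{1/2}+o_P(s).$$

*(b) For every $\lambda>0$ with $\mathrm{FD}(\hat w_\lambda)\le M$,*
$$\hat s_g^++s_g^-\le\{1+o_P(1)\}\,s_g^-\Big[\frac{2N}{L\{B(\hat w_\lambda)+\sigma^2/\lambda^2\}}\Big]^{1/2}+o_P(s),$$
*and $B(\hat w_\lambda)\ge B-4s(1-\mathrm{TPR})-o_P(s)$.*

The matching sufficient conditions follow from the primal–dual witness method of Wainwright (2009). Part (a) below is a sharp-constant Gaussian counterpart of the guarantee of Lin et al. (2014).

**Theorem 3. (Exact recovery).** *Suppose Assumptions 1–3 hold and $\lambda\le\beta_{\min}/4$ is nonrandom.*

*(a) If $N\ge2(1+\epsilon)\gamma^{-2}(B+\sigma^2/\lambda^2)\log p$, then $\operatorname{sgn}(\hat w_\lambda)=\operatorname{sgn}(\beta)$ with high probability.*

*(b) If $N\ge2(1+\epsilon)(s+\sigma^2/\lambda^2)\log p$, then $\operatorname{sgn}(\tilde w_\lambda)=\operatorname{sgn}(\beta)$ with high probability. On this event, Algorithm 1 returns the constrained least squares fit on the true support.*

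For strong signals, the sample size in (a) is
$$N^*=2B\gamma^{-2}\log p.$$
Suppose the group attaining $\gamma$ has $k$ active taxa. Then
$$B\gamma^{-2}\le k(k-1)+(s-k)k^2/4\le s^2+s^3/27.$$
Two sign patterns are therefore extremal.

- **Pattern I.** All active variables lie in one subcomposition, and exactly one is negative. Then $N^*=2s(s-1)\log p$, the maximum for a single composition without other covariates.
- **Pattern II.** Let $6$ divide $s$. Group 1 has $2s/3$ active taxa, exactly one of them negative. The other $s/3$ active variables are either non-compositional, or lie in group 2 with balanced signs. Then $N^*\sim(2/27)s^3\log p$, asymptotically the maximum over all patterns.

**Corollary 1. (Quadratic and cubic thresholds).** *Suppose Assumptions 1–3 hold, $\log s\ll\log p$, and $\beta$ has Pattern I or II.*

*(a) If $N\ge(1+\epsilon)N^*$ and $\sigma\ll\beta_{\min}\sqrt B$, then $\hat w_\lambda$ with $\lambda=\beta_{\min}/4$ recovers $\operatorname{sgn}(\beta)$ with high probability.*

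*(b) Let $s\log p\ll N\le(1-\epsilon)N^*$. Whatever the signal strength, every data-driven $\hat\lambda>0$ with $\mathrm{TPR}(\hat w_{\hat\lambda})\to1$ has $\mathrm{FDP}(\hat w_{\hat\lambda})\to1$, both in probability. Under Pattern I, the same holds for every data-driven symmetric convex penalty.*

The false discovery proportion thus jumps from one to zero at $N^*$. If each study has order $s\log p$ observations, Pattern II requires order $s^2$ perfect sources. Algorithm 1 requires a bounded number.

We next return to the two-step estimator, with the pooling penalty prescribed by Hu et al. (2026).

**Corollary 2. (Oracle Trans-sub-Coda-Lasso).** *Under Assumptions 1 and 2, $\mathrm{FD}(\hat\beta)\ge\mathrm{FD}(\hat w_\lambda)$ almost surely, for any positive $(\lambda,\lambda_\delta)$ chosen from a fixed countable set.*

*Suppose further that Assumption 3 holds, $\log s\ll\log p$ and $N\gg s\log^3p$. Let $\lambda=C_w\sigma\sqrt{\log p/N}\le\beta_{\min}/4$ for a constant $C_w>\sqrt2$. Then*
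$$\mathrm{FD}(\hat\beta)\ge2\log p\sum_{g=1}^Gs_g\big(1-\gamma_gC_w/\sqrt2\big)_+-o_P(s\log p),$$
*whereas $\tilde w_\lambda$, with the same $\lambda$, selects exactly $S$ with high probability.*

Under either extremal pattern, this gives $\mathrm{FDP}(\hat\beta)\to1$ for every such $C_w$, however many sources are added.

**Theorem 4. (Covariate shift).** *Suppose Assumptions 1 and 3 hold, $G\ge2$ and $p\ge s^5$. Let the rows of $U$ be independent centered Gaussian vectors whose study-specific covariances have eigenvalues in $[1/\kappa,\kappa]$, for a constant $\kappa\ge1$. Place Pattern II uniformly at random in groups 1 and 2, independently of $(U,\varepsilon)$, with arbitrary magnitudes subject to $\beta\in\mathcal V$. There is $c=c(\kappa)>0$ such that, if $s\log p\le N\le cs^3\log p$,*
$$\Pr\{\operatorname{sgn}(\hat w_\lambda)=\operatorname{sgn}(\beta)\text{ for some }\lambda>0\}\to0.$$

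## 4. Worked examples

Take one strong coefficient vector with Pattern II and two groups, with $\log s\ll\log p$. Table 1 compares three correctly specified analyses. In the second, the groups are merged into one composition, so about $5s/6$ effects are positive and $s/6$ are negative.

Table 1: Asymptotic pooled sample sizes for exact selection of the same vector.

| Constraints imposed during selection | Sample size | Status |
|---|---|---|
| None (Algorithm 1) | $2s\log p$ | sufficient |
| One overall zero-sum constraint | $10s\log p$ | sufficient |
| One constraint per group | $(2/27)s^3\log p$ | sharp threshold |

False discoveries do not require extreme imbalance. Consider one composition with three positive effects for each negative one, so that $\gamma=1/2$. With $C_w=2$ in the setting of Corollary 2, the pooled estimator makes about $0.59\,s\log p$ false discoveries, while Algorithm 1 makes none.

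The compositional vector simulated by Hu et al. (2026) has $s=7$ and $B\gamma^{-2}=15$. Their groups are small and their covariates are correlated, so our theorems do not predict the error rates they report.

## 5. Discussions

Under an $\ell_1$ penalty, a zero-sum constraint restricts the shrinkage as well as the coefficients, and this is what harms selection. The false coefficients are individually small, so our results are compatible with existing $\ell_2$ error bounds. They give a reason to impose the constraints after selection, or to prune the constrained fit as Bates and Tibshirani (2019) do.

The results have limits. They are asymptotic, and no simulations were run. The exact count and the sharp constants assume large groups and an independent Gaussian log-basis. For general covariances, Theorem 4 gives only a lower bound for exact recovery. Finally, the conclusions for $\hat\beta$ cover tunings under which the pooling step finds the signal, and not those that leave its discovery to the target-only step.

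## Supplementary Materials

### S1. Preliminaries

Put $\bar U=[U,\varepsilon/\sigma]$, label its last column $\star$, and let $S^\star=S\cup\{\star\}$. Vectors in $\mathbb R^p$ are padded with a zero when necessary. Define $W=(\bar U^\top\bar U-NI)/\sqrt N$.

Since $Zw=Uw$ on $\mathcal V$, a vector $w\in\mathcal V$ solves (2.2) if and only if there are multipliers $\mu_g$, with $\mu_0=0$, such that
$$U_j^\top(y-Uw)/N-\mu_g\in\lambda\,\partial|w_j|,\qquad j\in\mathcal G_g.\tag{S.1}$$
For $\hat w\in\mathcal V$, define
$$R=\{\|\beta-\hat w\|_2^2+\sigma^2\}^{1/2},\qquad x=(\beta-\hat w,\sigma)/R,\qquad\zeta=\bar U^\top\bar Ux/\sqrt N=\sqrt Nx+Wx.\tag{S.2}$$
Thus $x$ is a unit vector and $\zeta_j$ is a positive multiple of $U_j^\top(y-U\hat w)$.

For $\hat w=\hat w_\lambda$, put $\hat T=\sqrt N\lambda/R$. By (S.1), the $\zeta_j$ of each group lie in an interval of length $2\hat T$, and they equal its upper endpoint wherever $\hat w_j>0$. Moreover,
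$$u(\hat w)^\top\zeta=\hat TB(\hat w).\tag{S.3}$$

For fixed $\alpha>0$, define $t_\alpha$ by $p\bar\Phi(t_\alpha)=\alpha sL$. For standard normal $\xi$, Mills' ratio gives
$$\begin{gathered}t_\alpha\sim\sqrt{2L},\qquad\sqrt{2L}\,(t_\alpha-t_{\alpha'})\to\log(\alpha'/\alpha),\\ p\,\mathbb E(\xi-t_\alpha)_+\sim\alpha sL/\sqrt{2L},\qquad p\,\mathbb E(\xi-t_\alpha)_+^2\sim\alpha s.\end{gathered}\tag{S.4}$$

**Lemma 1.** *Under Assumptions 1–3, let $s<M\le p/2$ and $ML\ll N$. With high probability,*
$$\|W_{S^\star S^\star}\|_2\le C\sqrt s,\qquad\max_{|A|\le2M}\|W_{AA}\|_2\le\omega:=C\sqrt{ML}.$$

*Proof.* The singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+z$ of $\sqrt N$ with probability at least $1-2e^{-z^2/2}$ (Davidson and Szarek, 2001). Take $z=\sqrt s$ for the first bound. For the second, take $z=\sqrt{8ML}$ and use a union bound over the at most $e^{3ML}$ sets of size $2M$. ∎

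**Lemma 2.** *Under Assumption 2, for almost every $U$, problem (2.2) has a unique solution for all $y$ and all $\lambda>0$.*

*Proof.* Two distinct solutions and their midpoint have the same fitted values and the same $\ell_1$ norm. Hence the support $A$ of the midpoint contains both supports. Let $\varsigma$ be the sign vector of the midpoint, and let $Q$ be an orthonormal basis of the vectors in $\mathcal V$ supported on $A$.

The Gaussian matrix $UQ$ has a nontrivial kernel, so almost surely it has more than $N$ columns. By (S.1), its row space contains $Q^\top\varsigma\ne0$. This event has probability zero for each of the finitely many pairs $(A,\varsigma)$. ∎

### S2. Proof of Theorem 1

Write $T=T_\lambda$, $\tau=\lambda/T$, $w_0=\beta-\lambda u$ and $M=\lceil3sL\rceil$. Let $\operatorname{prox}(v)$ minimize $\frac12\|w-v\|_2^2+\lambda\|w\|_1$ over $w\in\mathcal V$. This map is nonexpansive, and every fixed point of
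$$\Gamma(w)=\operatorname{prox}\{w+U^\top(y-Uw)/N\}$$
solves (2.2). We count the false discoveries of $\Gamma(w)$ uniformly over $w\in w_0+\tau\mathcal K$, where
$$\mathcal K=\operatorname{conv}\{z\in\mathbb R^p:\|z\|_0\le M,\ \|z\|_2\le2\sqrt{sL}\},$$
and then show that this set contains a fixed point.

Define $D_g^\pm=2Ls_g-2\sqrt{2L}\,Ts_g^\mp$ for $g\ge1$. By passing to subsequences, we may assume that $|\mathcal G_g|/p\to f_g$ and $(D_g^\pm)_+/(sL)\to d_g^\pm$.

*Step 1: reduction to a sequence model.* Let $x_0$ be the unit vector proportional to $(\lambda u,\sigma)$, and put $\eta=Wx_0$. For $w=w_0+\tau z$, direct substitution gives, in the first $p$ coordinates,
$$w+U^\top(y-Uw)/N=\beta+\tau\tilde\eta,\qquad\tilde\eta=\eta-\pi,\qquad\pi=Wz/\sqrt N.$$
We claim that, uniformly over $z\in\mathcal K$, $\|\tilde\eta_S\|_2=O_P(\sqrt s)$ and, for each fixed $\alpha$, each $g\ge0$ and either sign,
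$$\begin{aligned}\#\{j\in\mathcal G_g\setminus S:\pm\tilde\eta_j>t_\alpha\}&=\{f_g\alpha+o_P(1)\}sL,\\ \textstyle\sum_{j\in\mathcal G_g\setminus S}(\pm\tilde\eta_j-t_\alpha)_+&=\{f_g\alpha+o_P(1)\}sL/\sqrt{2L},\\ \textstyle\sum_{j\in\mathcal G_g\setminus S}(\pm\tilde\eta_j-t_\alpha)_+^2&=O_P(s).\end{aligned}\tag{S.5}$$

First take $z=0$. Lemma 1 bounds $\|\eta_S\|_2$. Given $\bar U_{S^\star}$, the $\eta_j$ with $j\notin S^\star$ are independent $\mathcal N(0,\rho^2)$, where $\rho=\|\bar Ux_0\|_2/\sqrt N=1+o_P(1/L)$. Hence (S.5) follows from (S.4) and Chebyshev's inequality.

For general $z$, write $\pi=\pi'+\pi''$, where $\pi'$ keeps the $M$ entries of largest absolute value. Lemma 1 and convexity give
$$\|\pi'\|_2\le2\omega\sqrt{sL/N}=o(\sqrt s),$$
because $N\gg sL^3$. Consequently $\|\pi'\|_1=o(s\sqrt L)$ and $\|\pi''\|_\infty=o(L^{-1/2})$. Also, for each fixed $\delta>0$, only $o(sL)$ entries of $\pi'$ exceed $\delta/\sqrt L$ in absolute value. By (S.4), a shift of at most $\delta/\sqrt L$ is absorbed by multiplying $\alpha$ by $e^{O(\delta)}$. Letting $\delta\downarrow0$ proves the claim.

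*Step 2: the multipliers.* Let $\operatorname{soft}(a)=\operatorname{sgn}(a)(|a|-T)_+$. In a group $g\ge1$,
$$\Gamma(w)_j=\tau\operatorname{soft}(\beta_j/\tau+\tilde\eta_j-\mu),$$
where $\mu$ is a root of the nonincreasing function
$$\psi(\mu)=\sum_{j\in\mathcal G_g}\operatorname{soft}(\beta_j/\tau+\tilde\eta_j-\mu).$$
Put $\ell^\pm=T\pm\mu$. A null coordinate is selected with sign $\pm$ exactly when $\pm\tilde\eta_j>\ell^\pm$.

On $S$ we have $|\beta_j|/\tau\ge4T$. Soft thresholding is 1-Lipschitz, and $\beta$ sums to zero in the group. Hence, for $|\mu|\le T$,
$$\psi(\mu)=\sum_{j\in\mathcal G_g\setminus S}\{(\tilde\eta_j-\ell^+)_+-(-\tilde\eta_j-\ell^-)_+\}-s_g^+\ell^++s_g^-\ell^-+O_P(s).$$
Evaluate this at $\ell^+=t_\alpha$. Then $\ell^-=2T-t_\alpha$ eventually exceeds $t_{\alpha'}$ for every fixed $\alpha'>0$, so (S.5) gives
$$\sqrt{2L}\,\psi(t_\alpha-T)=f_g\alpha sL-D_g^++o_P(sL).$$
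With high probability, the root therefore has $\ell^+>t_\alpha$ if $f_g\alpha>d_g^+$, and $\ell^+<t_\alpha$ if $f_g\alpha<d_g^+$.

By the first line of (S.5), the group has $\{d_g^++o_P(1)\}sL$ positive false discoveries. By symmetry, it has $\{d_g^-+o_P(1)\}sL$ negative ones. In $\mathcal G_0$ the threshold is $T$, so there are $o_P(sL)$.

For the majority sign, $D_g^\pm=2Ls_g(1-\gamma_gT/\sqrt{2L})$. For the minority sign, and for both signs in a tie, $D_g^\pm\le0$. Thus $\mathrm{FD}\{\Gamma(w)\}$ equals the right side of (3.1), uniformly over $z\in\mathcal K$.

The roots satisfy $\ell^\pm>0$, that is, $|\mu|<T$. An active coordinate can therefore be missed only if $|\tilde\eta_j|\ge T$. There are $O_P(s/L)$ such coordinates.

*Step 3: the fixed point.* Put $\nu_j=t_1m_g$ on $S\cap\mathcal G_g$. Off $S$, let $\nu_j$ be $\tilde\eta_j$ truncated to $[-t_1,t_1]$. The soft-thresholding formula with $\mu=-(T-t_1)m_g$ shows that $\operatorname{prox}(\beta+\tau\nu)=w_0$. By nonexpansiveness and (S.5), with high probability,
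$$\|\Gamma(w)-w_0\|_2/\tau\le\|\tilde\eta-\nu\|_2\le t_1\sqrt s+O_P(\sqrt s)\le2\sqrt{sL}.$$
By Step 2, $\Gamma(w)-w_0$ has at most $s+\{2+o_P(1)\}sL\le M$ nonzero entries.

So, with high probability, $\Gamma$ maps the compact convex set $w_0+\tau\mathcal K$ continuously into itself. Brouwer's theorem gives a fixed point there, which is $\hat w_\lambda$ by Lemma 2. Applying Step 2 at this point completes the proof. ∎

### S3. Proof of Theorem 2

Let $t=t_{100/c_0}$, and let $\mathcal E$ be the unit sphere of the column space of $\bar U_{S^\star}$.

**Lemma 3.** *(i) $\sup_{e\in\mathcal E}\sum_{j\notin S}(U_j^\top e-t)_+^2=O_P(s)$.*

*(ii) With high probability, for every $e\in\mathcal E$ and $g\ge1$, at least $25sL$ indices $j\in\mathcal G_g\setminus S$ satisfy $U_j^\top e\ge t$.*

*Proof.* Condition on $\bar U_{S^\star}$ and identify its column space with $\mathbb R^{s+1}$. The projections of the null columns form the rows of a standard Gaussian matrix $\Xi$.

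(i) The square root of the supremum equals $\sup_{a,e}(a^\top\Xi e-t\|a\|_1)$, taken over unit vectors $e$ and $a\ge0$ with $\|a\|_2\le1$. On this set,
$$\|ae^\top-a'e'^\top\|_F^2\le\|a-a'\|_2^2+\|e-e'\|_2^2.$$
The Sudakov–Fernique inequality states that, of two Gaussian processes with equal means, the one with larger mean-square increments has the larger expected supremum (Chatterjee, 2005). Compare with $a^\top\xi+e^\top\xi'-t\|a\|_1$, where $\xi,\xi'$ are independent standard Gaussian vectors. By (S.4), the expected supremum is at most
$$\{p\,\mathbb E(\xi_1-t)_+^2\}^{1/2}+\sqrt{s+1}=O(\sqrt s).$$

(ii) For a class of sets of VC dimension $d$ and $n\ge d$ independent points with law $\mathbb P$ and empirical law $\mathbb P_n$, Vapnik's inequality (Anthony and Shawe-Taylor, 1993) states that
$$\Pr\Big\{\sup_H\frac{\mathbb P(H)-\mathbb P_n(H)}{\sqrt{\mathbb P(H)}}>\delta\Big\}\le4(2\mathrm en/d)^d\exp(-n\delta^2/4).$$
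Apply it to halfspaces in $\mathbb R^{s+1}$, with $d=s+2$, $n=|\mathcal G_g\setminus S|\ge c_0p/2$ and $\delta^2=\bar\Phi(t)/4$. Since $n\bar\Phi(t)\ge50sL$, the bound is at most $4\exp(2sL-3sL)\to0$. Outside this event, each halfspace of probability $\bar\Phi(t)$ contains at least $n\bar\Phi(t)/2$ points. ∎

The rest of the argument uses only Lemmas 1 and 3, so its remainders are uniform over penalties. Let $\hat w$ be a minimizer whose set $F$ of false discoveries has $|F|\le M$. In the notation of (S.2), write $x=a+b$, with $a$ supported on $S^\star$ and $b$ on $F$.

*Step 1: ordering.* Let $w'$ be obtained from $\hat w$ by a permitted transposition or sign change. By convexity and symmetry, the penalty along the segment from $\hat w$ to $w'$ is at most its value at $\hat w$. Optimality then gives $\zeta^\top(w'-\hat w)\le0$. Consequently,
$$\hat w_i>\hat w_j\ \Rightarrow\ \zeta_i\ge\zeta_j\quad(i,j\in\mathcal G_g,\ g\ge1),\qquad\hat w_j\zeta_j\ge0\quad(j\in\mathcal G_0).\tag{S.6}$$

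Put $\rho=\|\bar Ua\|_2/\sqrt N$ and $e=\bar Ua/\|\bar Ua\|_2\in\mathcal E$, so that $(Wa)_j=\rho U_j^\top e$ for null $j$. By Lemma 3(ii), each subcomposition contains $M$ unselected null indices with $U_j^\top e\ge t$. The average of $\zeta_j=\rho U_j^\top e+(Wb)_j$ over these indices is at least
$$\ell:=\rho t-\omega\|b\|_2/\sqrt M.$$
The same argument applies to $-e$. Hence (S.6) yields
$$\operatorname{sgn}(\hat w_j)\zeta_j\ge\ell\quad\text{for every selected compositional }j.\tag{S.7}$$

*Step 2: the false coefficients are small.* For $j\in F$, (S.6) and (S.7) give
$$\sqrt N|x_j|=\operatorname{sgn}(\hat w_j)\{(Wx)_j-\zeta_j\}\le|(Wx)_j|+\omega/\sqrt M.$$
Thus $\|b\|_2\le2\omega/\sqrt N=o(1)$. The conditions on $M$ now imply
$$\omega\|b\|_2=o(s\sqrt{L/M}),\qquad\rho\to1,\qquad\ell\sim\sqrt{2L},\qquad\|(Wx)_S\|_2=o(\sqrt{sL}).$$
An active compositional coordinate selected with the wrong sign has $|(Wx)_j|\ge\ell$ by (S.7). There are therefore $o(s)$ such coordinates.

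Fix $g\ge1$ and let $F^+=\{j\in F\cap\mathcal G_g:\hat w_j>0\}$. For $j\in F^+$, (S.7) gives the sharper bound
$$\sqrt N|x_j|\le\rho(U_j^\top e-t)_++|(Wb)_j|+\omega\|b\|_2/\sqrt M.$$
By Lemma 3(i) and the Cauchy–Schwarz inequality,
$$\sqrt N\sum_{j\in F^+}|x_j|\le O_P(\sqrt{Ms})+2\sqrt M\,\omega\|b\|_2=o_P(s\sqrt L).$$

*Step 3: conservation.* Consider the coordinates of $\mathcal G_g$. If $\beta_j>0$ and $\hat w_j>0$, then $\sqrt Nx_j\ge\ell-|(Wx)_j|$. If $\beta_j\ge0$ and $\hat w_j\le0$, then $x_j\ge0$. Since $x$ sums to zero over $\mathcal G_g$, Step 2 gives
$$-\sqrt N\sum_{j\in\mathcal G_g:\,\beta_j<0}x_j\ge\ell\,\hat s_g^+-o_P(s\sqrt L).\tag{S.8}$$
The left side is at most $(Ns_g^-)^{1/2}$ because $\|x\|_2=1$. This proves (a).

For the Lasso, some $\zeta_j$ in the group is at least $\ell$, so all of them are at least $\ell-2\hat T$. The left side of (S.8) is then at most $s_g^-(2\hat T-\ell)+o_P(s\sqrt L)$. Hence
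$$\hat s_g^++s_g^-\le2s_g^-\hat T/\ell+o_P(s).$$

By (S.3) and Lemma 1, $\hat T\sqrt{B(\hat w)}\le\sqrt N(1-x_\star^2)^{1/2}+\omega$. By definition, $\hat T\sigma/\lambda=\sqrt Nx_\star$. Together these give
$$\hat T\{B(\hat w)+\sigma^2/\lambda^2\}^{1/2}\le\sqrt N+\omega=\{1+o(1)\}\sqrt N,$$
which proves the first bound in (b). The second holds because both partial derivatives of $4vv'/(v+v')$ lie in $[0,4]$, and only $o_P(s)$ compositional signs are wrong. ∎

### S4. Proof of Theorem 3

**Lemma 4.** *Let $Q$ be a nonrandom $p\times d$ matrix with orthonormal columns, where $d\ll N$. Let $h\in\mathbb R^d$ be nonrandom, with $\|h\|_2\ge1$ and $N\ge(2+\epsilon)(\|h\|_2^2+\sigma^2/\lambda^2)\log p$. Put*
$$X=UQ,\qquad v=(X^\top X)^{-1}(X^\top\varepsilon-N\lambda h),\qquad r=\varepsilon-Xv.$$

*(i) $U^\top r/(N\lambda)=Qh+\rho(I-QQ^\top)\xi$, where $\xi\sim\mathcal N(0,I_p)$ and $\rho^2=\{1+o_P(1)\}(\|h\|_2^2+\sigma^2/\lambda^2)/N$.*

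*(ii) Let $H$ be nonrandom with at most $p$ rows, $\|H\|_2\le1+o(1)$ and $\|Hh\|_\infty\le2$. Then $\|Hv\|_\infty<4\lambda$ with high probability.*

*Proof.* We have $X^\top r=N\lambda h$, and $U(I-QQ^\top)$ is independent of $(X,\varepsilon)$. This gives the representation in (i) with $\rho=\|r\|_2/(N\lambda)$. Moreover,
$$\|r\|_2^2=\sigma^2\chi^2_{N-d}+N^2\lambda^2h^\top(X^\top X)^{-1}h$$
and $\|X^\top X/N-I\|_2=o_P(1)$, which proves (i).

For (ii), let $O$ be an orthonormal basis of $h^\perp$. Put $x_1=Xh/\|h\|_2$ and $X_2=XO$, and write $v=-\alpha h/\|h\|_2+Ov_2$. Let $\Pi$ project orthogonally to the columns of $X_2$. The normal equations give
$$\alpha=\frac{N\lambda\|h\|_2-x_1^\top\Pi\varepsilon}{\|\Pi x_1\|_2^2}=\{1+o_P(1)\}\lambda\|h\|_2,\qquad v_2=(X_2^\top X_2)^{-1}X_2^\top(\varepsilon+\alpha x_1).$$
The vectors $\varepsilon$ and $x_1$ are independent of $X_2$. Applying the Gaussian maximal bound to each gives, with high probability,
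$$\|HOv_2\|_\infty\le\{1+o_P(1)\}(\sigma+\lambda\|h\|_2)\sqrt{2\log p/N}\le\sqrt2\,\lambda.$$
Since $2+\sqrt2<4$, (ii) follows. ∎

*Proof of (a).* Let $Q$ be an orthonormal basis of the vectors in $\mathcal V$ supported on $S$. Take $h=Q^\top u$ and $H=Q$. Here $d\ll N$ because $B\gamma^{-2}\ge s$. By Lemma 4(ii), $\beta+Qv$ has the signs of $\beta$.

On $S\cap\mathcal G_g$, the vector $(I-QQ^\top)\xi$ equals the average $\bar\xi_g$ of $\xi$ over that set. We set $\bar\xi_g=0$ if $g=0$ or $s_g=0$. So (S.1) holds on $S$ with $\mu_g=\lambda(\rho\bar\xi_g-m_g)$. Off $S$, with high probability,
$$|\rho\xi_j-\mu_g/\lambda|\le1-\gamma+\rho\{\sqrt{2\log p}+O_P(1)\}<1.$$
Hence $\beta+Qv=\hat w_\lambda$ by Lemma 2.

*Proof of (b).* Take $H=P_{SS}^{-1/2}$, $Q=P_{\cdot S}H$ and $h=H\operatorname{sgn}(\beta_S)$. The eigenvalues of $P_{SS}$ tend to one, so $\|h\|_2^2\sim s$. Put $k_g=(s_g^+-s_g^-)/(p_g-s_g)=o(1)$ for $g\ge1$, and $k_0=0$. Then $Hh$ has entries $\operatorname{sgn}(\beta_j)+k_g$. The vector $Qh$ equals $\operatorname{sgn}(\beta_j)$ on $S$ and $-k_g$ on $\mathcal G_g\setminus S$.

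By Lemma 4, the vector equal to $\beta_S+Hv$ on $S$ and zero elsewhere has the correct signs. Its residual $r$ satisfies
$$Z^\top r/(N\lambda)=Qh+\rho(P-QQ^\top)\xi.$$
The projector $P-QQ^\top$ has zero rows on $S$. So this vector equals $\operatorname{sgn}(\beta_j)$ on $S$, and with high probability it is strictly less than one in absolute value elsewhere. These are the Lasso optimality conditions. Strictness and the full column rank of $Z_S$ give uniqueness. ∎

### S5. Proofs of the corollaries

*Corollary 1.* Part (a) follows from Theorem 3(a), since $\sigma^2/\lambda^2\ll B$.

For (b), let $M/s\to\infty$ slowly enough for Theorem 2 to apply, and note that $L\sim\log p$. Consider the event $\mathrm{FD}\le M$. Under Pattern I, Theorem 2(a) gives
$$s\le\{1+o_P(1)\}\sqrt{N/(2L)}.$$
Under Pattern II, Theorem 2(b) gives
$$2s/3\le\{1+o_P(1)\}\sqrt{6N/(sL)}.$$
In either case $N\ge\{1-o_P(1)\}N^*$, so the event has vanishing probability. Outside it, $\mathrm{FDP}\ge M/(M+s)\to1$. ∎

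*Corollary 2.* Fix $(\lambda,\lambda_\delta)$ and a design for which Lemma 2 holds for both the pooled and the target sample. Let $e_j$ denote a coordinate vector. Put $v=e_j$ for $j\in\mathcal G_0$, or $v=e_j-e_i$ for distinct $i,j$ in one subcomposition. Consider the Borel set
$$E_v=\{y:\operatorname{supp}(v)\subseteq\operatorname{supp}(\hat w_\lambda),\ \hat\beta_j=0\}.$$

For $y\in E_v$ and small $|z|$, (S.1) shows that replacing $y$ by $y+zUv$ replaces $\hat w_\lambda$ by $\hat w_\lambda+zv$. The residuals, and hence $\hat\delta$, are unchanged, so $\hat\beta_j$ becomes $z$. Thus $E_v$ meets each line parallel to $Uv$ in a countable set, and it is a null set by Fubini's theorem.

A selected taxon always has another selected taxon in its group. Therefore $\operatorname{supp}(\hat w_\lambda)\subseteq\operatorname{supp}(\hat\beta)$ almost surely, simultaneously over countably many tunings. The remaining claims follow from Theorems 1 and 3(b), since $T_\lambda\sim C_w\sqrt{\log p}$. ∎

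### S6. Proof of Theorem 4

*Step 1: the active Gram matrix.* Let $\bar\Sigma=\mathbb E\,\bar U^\top\bar U/N$. Any two given indices both belong to $S$ with probability at most $s^2/(c_0p)^2$, and $\|\bar\Sigma\|_F^2=O(p)$. So the off-diagonal part of $\bar\Sigma_{S^\star S^\star}$ has expected squared Frobenius norm $O(s^2/p)=o(s/N)$.

Given $S$, Bernstein's inequality on a $1/4$-net of the unit sphere of $\mathbb R^{s+1}$ bounds the sampling error by $C\sqrt{s/N}$. With $D$ the diagonal part of $\bar\Sigma_{S^\star S^\star}$, it follows that, with high probability,
$$\|\bar U_{S^\star}^\top\bar U_{S^\star}/N-D\|_2\le C\sqrt{s/N}.\tag{S.9}$$

*Step 2: the null columns.* Let $A=\mathcal G_1\setminus S$ and $\theta=\{\log p/(8\kappa)\}^{1/2}$. For a unit vector $e\in\mathbb R^N$, put $f(e)=\|(U_A^\top e-\theta)_+\|_2$. The Gaussian vector $U_A^\top e$ has covariance eigenvalues in $[1/\kappa,\kappa]$. Hence, for large $p$,
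$$\mathbb Ef(e)^2\ge|A|\,\bar\Phi\{\sqrt\kappa(\theta+1)\}\ge p^{0.9}.$$
Since $f(e)$ is a $\sqrt\kappa$-Lipschitz function of a standard Gaussian vector, Gaussian concentration gives $\Pr\{f(e)\le2\}\le\exp(-c'p^{0.9})$.

A $p^{-1}$-net of the sphere has at most $(3p)^N=\exp\{o(p^{0.9})\}$ points, and $\|U\|_2\le p$ with high probability. So, with high probability, $f>0$ on the whole sphere. Equivalently, $\max_{j\in A}U_j^\top e>\theta$ for every unit $e$.

*Step 3: conservation.* Suppose these events hold and some $\hat w_\lambda$ has the correct signs. Then $x$ in (S.2) is supported on $S^\star$. By (S.9),
$$\zeta_{S^\star}=\sqrt NDx_{S^\star}+r',\qquad\|r'\|_2\le C\sqrt s,\qquad\|\bar Ux\|_2^2\ge N/(2\kappa).$$
Step 2 gives a null index in group 1 with $\zeta_j\ge\ell:=\sqrt{\log p}/(4\kappa)$. Hence $\zeta_j\ge\ell$ at the $2s/3-1$ positive coordinates of that group, and $\zeta_j\ge-2\hat T$ at the negative one. The constraint yields
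$$0=\sum_{j\in S\cap\mathcal G_1}\frac{\zeta_j-r'_j}{D_{jj}}\ge\frac{(2s/3-1)\ell}\kappa-2\kappa\hat T-C\kappa s.$$
Thus $\hat T\ge c_1s\sqrt{\log p}$.

On the other hand, (S.3) gives $\hat T\sqrt B\le\|\zeta_S\|_2\le2\kappa\sqrt N$, and $B\ge s/3$. Therefore $N\ge c_2s^3\log p$, with $c_2$ depending only on $\kappa$. Taking $c<c_2$ completes the proof. ∎
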